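# Almost Linear Multiresolution Inference for Markov Random Fields of Bounded Annular Interaction, Including the Critical Square-Lattice Ising Model in an Arbitrary Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting a Markov random field to part of its sites generally destroys its locality. We show that the cost of computing with restrictions can nevertheless be bounded through a scale-invariant number $\kappa$, which measures the interaction created across annuli under any conditioning.

Consider a positive nearest-neighbor field on the $N\times N$ lattice, with a bounded number of states and a given bound $\kappa$. We construct deterministically a pyramid of local Markov random fields with $M=\exp O(\kappa+\sqrt{\kappa\ln(N/\varepsilon)})$ states per site. It yields the partition function to relative accuracy $\varepsilon$ in time $N^2M$. It can be updated in time $M$ after a local change that respects the bound $\kappa$. It then evaluates or samples the restriction to any site set $A$, to accuracy $\varepsilon$, in time $|A|M$. These times omit a factor polynomial in the bit length of the potentials.

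We prove that $\kappa$ is bounded by an absolute constant for ferromagnetic Ising fields with couplings at most the critical one and arbitrary external fields. Under the exponential time hypothesis, the dependence on $\varepsilon$ is optimal for the class of fields with bounded $\kappa$.

**Key-words:** Markov random fields, restriction, multiresolution analysis, renormalization, critical Ising model, approximate counting.

## 1 Introduction

In Bayesian image analysis, a Markov random field (MRF) serves as a prior, and noisy observations add a different one-site potential at each pixel [11]. One then needs the normalizing constant, the marginals and samples of the posterior field. Relaxation is slow when correlations reach over long distances, so it is natural to pass to coarser fields [12].

Pérez and Heitz [25] identified the obstacle. Subsampling, renormalization and passing to one level of a pyramid are all *restrictions* of an MRF. Barring cancellations, a restriction joins all the sites that border a common discarded component (see also [27]), and the usual coarse fields have complete graphs. Locality can be kept by storing whole cell boundaries [23], but the number of states is then exponential in the cell side. Pérez and Heitz concluded by asking for enough control of restrictions to obtain consistent and tractable multiresolution algorithms for simulation and estimation.

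The basic test case is a binary image with an Ising prior of coupling $\beta$. Its posterior is an Ising model with external fields of both signs. The mode is given by a minimum cut [14], but the distribution is harder. The algorithm of Jerrum and Sinclair [17] needs fields of one sign, and with mixed signs the problem is #BIS-hard on general graphs [13].

On the square lattice with $\beta<\beta_c$, Ding, Song and Sun [8] proved strong spatial mixing for all fields. Correlation-decay and Markov chain methods then give polynomial time (see [26, 1]). At $\beta_c$, correlations are present at every scale and strong spatial mixing fails. Lubetzky and Sly [22] proved polynomial mixing there without a field. We know of no published polynomial-time algorithm at $\beta_c$ for mixed fields.

Tensor network renormalization [20, 10, 3] works well numerically at criticality. The rigorous results on such methods that we know of assume a noncritical regime, such as high temperature [19] or decay of loop corrections [24].

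We give a multiresolution algorithm whose guarantee includes the critical point. Its hypothesis bounds the strength of the interactions created by a restriction, and allows their graph to be complete. The results concern positive nearest-neighbor fields on the $N\times N$ lattice with boundedly many states. Up to a factor polynomial in the bit length of the potentials, they are as follows.

- Given a bound $\kappa$ on the *annular interaction*, the partition function is approximated deterministically in time $N^2\exp O(\kappa+\sqrt{\kappa\ln(N/\varepsilon)})$. A local update respecting the bound costs the same without the factor $N^2$ (Theorem 1).
- After this preprocessing, any restriction can be evaluated or simulated at the cost of $O(1)$ updates per site (Corollary 2).
- Ising fields with couplings in $[0,\beta_c]$ have $\kappa=O(1)$ for all external fields (Theorem 2). For inverse-polynomial $\varepsilon$ and any pixelwise data, all posterior marginals and a posterior sample therefore cost $N^{2+o(1)}$, and changing one observation costs $N^{o(1)}$.
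- For fields of bounded annular interaction, the exponent $\sqrt{\ln(1/\varepsilon)}$ is optimal unless the exponential time hypothesis fails (Theorem 3).

The method multiplies the Gibbs weight by sparse local factors whose conditional mean is almost one. Only a short list of configurations survives in each cell. The main point is that, on a suitable family of site sets, the restrictions of every coarse field are those of the *original* field up to local factors and a small error. The hypothesis on the original field can thus be reused at every scale, and the lists do not grow.

Several ingredients have precedents. Low rank is obtained from nested layers as in Bebendorf and Hackbusch [4] for elliptic operators. Supports are reduced by Carathéodory's theorem as in recombination [21]. Cells are treated color by color as in the preparation of Gibbs states in [6].

Section 2 contains the definitions and the geometry. Section 3 constructs the pyramid, and Section 4 gives the applications. Two numerical matters are treated in the appendices.

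## 2 Markov Random Fields on a Square Lattice

### 2.1 Definitions

Let $S=\{0,\dots,N-1\}^2$, $N\ge2$, carry the 4-neighborhood system. Distances are taken in the sup norm, and $B(z,r)=\{s:|s-z|\le r\}$. Site $s$ has a nonempty state space $\Lambda_s$ with at most $q$ elements. A *field* $X$ has law $W/Z$, where

$$W(x)=\exp\Big\{-\sum_sV_s(x_s)-\sum_{\{s,t\}}V_{st}(x_s,x_t)\Big\},\qquad Z=\sum_xW(x).$$

The second sum in the exponent runs over neighboring pairs, and all potentials are finite.

For $A\subset S$, we write $W(x_A)$ for the sum of $W$ over all extensions of $x_A$. This is the weight of the restriction $X_A$. The same convention applies to other weights. To *pin* a site is to reduce its state space to one element.

The notation $a=e^{\pm\Delta}b$ means $e^{-\Delta}b\le a\le e^{\Delta}b$. Implicit constants depend only on $q$. Time is counted in bit operations on a random-access machine.

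### 2.2 Annular Interaction

**Definition 1.** *The field $X$ has annular interaction at most $\kappa$ if the following holds. Let $z\in\mathbb Z^2$, let $0\le r<R$ be integers, and let $Q,I,O$ be disjoint subsets of $S$ with $I\subset B(z,r)$ and $O\subset\{s:|s-z|\ge R\}$. Then, for all configurations $\pi$ on $Q$, $\xi,\xi'$ on $I$ and $y,y'$ on $O$,*

$$\ln\frac{W(\pi,\xi,y)\,W(\pi,\xi',y')}{W(\pi,\xi,y')\,W(\pi,\xi',y)}\le\kappa\,\frac{R}{R-r}.\tag{1}$$

Regard $I$ and $O$ as two sites and condition on $\pi$. Up to sign, the left side of (1) is then their canonical pair potential in the sense of [25, Appendix A].

It suffices to check (1) for the largest $I$ and $O$ disjoint from $Q$. The other cases follow by clearing denominators and summing over the extra variables. Since $Q$ is arbitrary, pinning preserves the bound.

Every field with $|V_{st}|\le b$ satisfies (1) with $\kappa=16bN$, because at most $4N$ edges leave a square. We are interested in much smaller values of $\kappa$.

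### 2.3 Cells, Patches and Closed Sets

By adding one-state sites, we may assume $N=100^n$ with $n\ge1$. For $0\le k\le n$, the *cells of level $k$* are the squares of side $L_k=100^k$ that tile $S$. Two distinct cells of one level are *adjacent* if they touch by a side or a corner. Color the cells $1,2,3,4$ according to the parities of their coordinates, so that adjacent cells have different colors.

For $k\ge1$, the *predecessors* of a cell are the adjacent cells of smaller color. Cells of level $0$ have no predecessors. A family of cells of one level is *hereditary* if it contains the predecessors of all its members.

We define the *patch* $C^+$ of a cell $C$ by induction. At level $0$, set $C^+=C$. Suppose the patches of level $k$ are defined, and let $A\subset S$. Take the smallest hereditary family containing the level-$k$ cells that meet $A$, and let $H_k(A)$ be the union of its patches. For a cell $C$ of level $k\ge1$, set

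$$C^+=H_{k-1}(C),\qquad O_C=H_{k-1}\big(\{s\in S:\operatorname{dist}(s,C)\ge L_k/2\}\big).$$

Let $E_C$ be the union of the patches of the predecessors of $C$, and set

$$D_C=C^+\cup E_C,\qquad F_C=S\setminus(E_C\cup O_C).$$

The factor attached to $C$ will be a function of $x_{D_C}$. It will disappear, up to a small error, on summation over $x_{F_C}$.

**Definition 2.** *A set $P\subset S$ is $k$-closed if, for every cell $C$ of level $1,\dots,k$, the condition $F_C\cap P\ne\emptyset$ implies $D_C\subset P$.*

Unions of $k$-closed sets are $k$-closed. For a cell $C$ of level $k\ge1$, let $z_C$ be its lower left site translated by $(L_k/2,L_k/2)$.

**Proposition 1.**

*(a) The set $H_k(A)$ contains $A$ and lies within distance $5L_k$ of $A$.*

*(b) If $C$ has level $k\ge1$, then $C^+\subset B(z_C,0.6L_k)$, $O_C\subset\{s:|s-z_C|\ge0.9L_k\}$, and $z_C\in F_C$.*

*(c) If $C$ and $C'$ have the same level $k\ge1$ and the patch of $C'$ meets $F_C$, then $C'=C$ or $C$ is a predecessor of $C'$.*

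*(d) The union of the patches of a hereditary family of level $k$ is $k$-closed.*

**Proof.** (a) The case $k=0$ is trivial. By induction, a patch of level $k$ contains its cell and lies within $5L_{k-1}=L_k/20$ of it. A chain of predecessors has at most three steps. Hence $H_k(A)$ lies within $4L_k+L_k/20$ of $A$.

(b) The cell $C$ lies in $B(z_C,L_k/2)$. Sites at distance at least $L_k/2$ from $C$ are at distance at least $L_k-1$ from $z_C$. Other cells are at distance at least $L_k/2$ from $z_C$. Now apply (a) at level $k-1$.

(c) The set $F_C$ lies within $L_k/2$ of $C$, so $C'$ is equal or adjacent to $C$. It is not a predecessor of $C$, since its patch would then lie in $E_C$.

(d) By induction each patch is $(k-1)$-closed, and so is the union. If $C$ has level $k$ and $F_C$ meets the union, then $C$ belongs to the family by (c). Hence $D_C$ lies in the union. ■

## 3 A Pyramid of Local Fields

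Throughout this section, $X$ has annular interaction at most $\kappa$, where $\kappa\ge1$ is an integer. The accuracy $\varepsilon<1/2$ is the reciprocal of an integer. Put

$$\tau=\kappa+\sqrt{\kappa\ln(N/\varepsilon)},\qquad\varepsilon_k=\frac{\varepsilon L_k^2}{100\,nN^2}.$$

### 3.1 Restriction Across an Annulus

**Proposition 2.** *Let $Q,I,O,\pi$ be as in Definition 1, with $R\le3(R-r)$. Let $\Pr$ be the law of $X$ given $X_Q=\pi$, and set*

$$g(\xi,y)=\frac{\Pr(\xi,y)}{\Pr(\xi)\Pr(y)}.$$

*Then $e^{-3\kappa}\le g\le e^{3\kappa}$. For $0<\delta<1/2$, the matrix $g$ is entrywise within $\delta$ of a matrix of rank $\exp O(\kappa+\sqrt{\kappa\ln(1/\delta)})$.*

**Proof.** By (1), $\Pr(\xi,y)\Pr(\xi',y')=e^{\pm3\kappa}\Pr(\xi,y')\Pr(\xi',y)$. Summing over $\xi'$ and $y'$ gives the first assertion.

Put $w=R-r$ and $p=1+\lceil\sqrt{\ln(1/\delta)/\kappa}\rceil$. It suffices to obtain rank $e^{O(\kappa p)}$.

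Suppose first that $w<p+2$. The ring $\{|s-z|=r\}$ has at most $8R<24(p+2)$ sites, and $X_I$ and $X_O$ are independent given this ring. So $g$ itself has rank at most $q^{24(p+2)}$.

Otherwise, choose integers $r=r_0<\dots<r_{p+2}=R$ with gaps at least $w/(2p+4)$. Put $Y_0=X_I$ and $Y_{p+2}=X_O$. For $1\le i\le p+1$, let $Y_i$ be the restriction of $X$ to $\{s\in S\setminus Q:|s-z|=r_i\}$. Rings separate the lattice, so $(Y_i)$ is a Markov chain under $\Pr$.

Let $g_i$ be the density of $(Y_i,Y_{i+1})$ with respect to the product of its marginals. As above, (1) gives

$$g_i\le\Gamma:=e^{6\kappa(p+2)}.$$

Let $T_i:L^2(Y_{i+1})\to L^2(Y_i)$ be the conditional expectation operator, whose kernel is $g_i$. Since $g_i$ has mean one, the squared Hilbert–Schmidt norm of $T_i$ is at most $\Gamma$. Truncating the singular value expansion gives an operator $T_i'$ of rank at most $\lceil\Gamma^3\rceil$ with $\|T_i-T_i'\|\le\Gamma^{-1}$. The operator

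$$T'=T_1\cdots T_p-\prod_{i=1}^p(T_i-T_i')=\sum_{i=1}^p\Big(\prod_{j<i}(T_j-T_j')\Big)T_i'\,T_{i+1}\cdots T_p$$

has rank at most $p\lceil\Gamma^3\rceil=e^{O(\kappa p)}$, and it is within $\Gamma^{-p}$ of $T_1\cdots T_p$ in norm. Finally,

$$g(\xi,y)=\big\langle g_0(\xi,\cdot),\,T_1\cdots T_p\,g_{p+1}(\cdot,y)\big\rangle,$$

and the two end functions have norm at most $\Gamma^{1/2}$. Replacing the product by $T'$ changes each entry by at most $\Gamma^{1-p}\le\delta$. ■

The next statement turns approximate low rank into sparse averages. It is proved in Appendix A. The output error $\zeta$ may be smaller than the input error $\delta$, which will keep errors from being amplified between levels.

**Proposition 3.** *Let $v$ be a rational matrix indexed by $\Xi\times Y$, with entries in $[0,K]$, that is entrywise within $\delta$ of a real matrix of rank at most $d$, where $d\ge1$. Let $\rho$ be a rational probability vector on $\Xi$. Let $0<\zeta\le\delta$, and put $h=d\lceil\log_2(2+K/\delta)\rceil$.*

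*From $v$, $\rho$ and the rational parameters $K,d,\delta,\zeta$, one can compute a probability vector $\rho'$ with $O(h^3(\delta/\zeta)^2\ln(2|Y|))$ nonzero entries such that*

$$\Big|\sum_\xi(\rho'(\xi)-\rho(\xi))\,v(\xi,y)\Big|\le\zeta\qquad\text{for all }y\in Y.$$

*The algorithm is deterministic. Its time is polynomial in the input size, $h$ and $\delta/\zeta$.*

### 3.2 The Coarse Fields and Their Restrictions

We attach to each cell $C$ of positive level a function $\lambda_C\ge0$ of $x_{D_C}$, and define

$$W_0=W,\qquad W_k=W_{k-1}\prod_{C\text{ of level }k}\lambda_C.$$

The *list* of $C$ is $\mathcal L_C=\{x_{C^+}:\lambda_C(x)>0\}$. The list of a site is its state space. A configuration on $E_C$ is *admissible* if its restriction to the patch of each predecessor of $C$ belongs to the list of that predecessor.

For an integer $m\ge q$ chosen below, we require three properties of each cell $C$ of level $k\ge1$.

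- **(P1)** If $\lambda_C(x)>0$, then $x_{E_C}$ is admissible and $W_{k-1}(x_{D_C})>0$.
- **(P2)** Each configuration on $E_C$ has at most $m$ extensions to $D_C$ on which $\lambda_C>0$.
- **(P3)** For every configuration outside $F_C$ whose restriction to $E_C$ is admissible,
$$\sum_{x_{F_C}}W_{k-1}(x)\lambda_C(x)=e^{\pm\varepsilon_k}\sum_{x_{F_C}}W_{k-1}(x).$$

A cell has at most eight predecessors. By (P1) and (P2), the lists of the four colors therefore have at most $m$, $m^9$, $m^{73}$ and $m^{585}$ elements.

**Proposition 4.** *Assume (P3) at levels $1,\dots,k$, and let $P$ be $k$-closed. Then, for every $x_P$,*

$$W_k(x_P)=e^{\pm\Delta}\,W(x_P)\prod_{C:\,F_C\cap P\ne\emptyset}\lambda_C(x_P),\qquad\Delta=\sum_{C:\,F_C\cap P=\emptyset}\varepsilon_{\operatorname{level}(C)},\tag{2}$$

*where $C$ ranges over the cells of levels $1,\dots,k$.*

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Write

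$$W_k(x_P)=\sum_{x_{S\setminus P}}W_{k-1}(x)\prod_{C\text{ of level }k}\lambda_C(x).$$

The factors with $F_C\cap P\neq\emptyset$ depend only on $x_P$, and we take them out of the sum. If one of them vanishes, both sides of (2) vanish. Assume that none does.

Remove the other factors one at a time, in order of decreasing color. When we reach $C$, every other factor still in the sum depends only on patches of cells different from $C$ and of color at most that of $C$. By Proposition 1(c), these factors do not depend on $x_{F_C}$. Since $F_C\cap P=\emptyset$, we may sum over $x_{F_C}$ first.

If $x_{E_C}$ is admissible, (P3) removes $\lambda_C$ at the price of a factor $e^{\pm\varepsilon_k}$. If it is not, the factor of some predecessor of $C$ vanishes. That factor is still in the sum, so the term is zero both before and after the removal.

At the end, the sum is $W_{k-1}(x_P)$. The set $P$ is $(k-1)$-closed, so the induction hypothesis applies. ■

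The coarse weights have zeros, but their supports can be recognized locally.

**Corollary 1.** *Assume (P1) and (P3) at levels $1,\dots,k$, with $k\ge1$. Let $P$ be the union of the patches of a hereditary family $\mathcal A$ of level $k$. Then $W_k(x_P)>0$ if and only if $\lambda_C(x_P)>0$ for all $C\in\mathcal A$.*

**Proof.** Necessity holds because $D_C\subset P$ for $C\in\mathcal A$. For sufficiency, we show that every factor in (2) is positive.

The factors of level $k$ belong to cells of $\mathcal A$, by Proposition 1(c). Let $c$ be a cell of lower level such that $F_c$ meets a patch $C^+$ with $C\in\mathcal A$. This patch is $(k-1)$-closed, so $D_c\subset C^+$. By (P1) we have $W_{k-1}(x_{C^+})>0$, which forces $\lambda_c(x_P)>0$. ■

### 3.3 Construction of the Pyramid

**Theorem 1.** *For each $q$ there are a constant $c$ and a deterministic algorithm with the following properties. The input consists of $\varepsilon$, $\kappa$, and a field of annular interaction at most $\kappa$ whose potentials take rational values of at most $\ell$ bits. Put $T=\ell^{c}e^{c\tau}$.*

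*(i) In time $N^2T$, the algorithm constructs weights $W_1,\dots,W_n$ satisfying (2). Each $W_k$ defines an MRF on the cells of level $k$, with $5\times5$ neighborhoods and at most $e^{c\tau}$ states per cell. The algorithm returns a floating-point number $\hat Z=e^{\pm\varepsilon}Z$.*

*(ii) Suppose that one potential or one state space is then changed, and that the new field satisfies the same bounds $q,\kappa,\ell$. The construction and $\hat Z$ are updated in time $T$. Such updates can be repeated indefinitely.*

**Proof.** We construct factors satisfying (P1)–(P3) level by level, and within each level in order of increasing color. Rounding errors are left to Appendix B.

*Step 1: representation.* For a site $s$, let $\Phi_s$ be the product of the Gibbs factors of $s$ and of its right and upper edges. For a cell $C$ of level $k\ge1$, put

$$\Phi_C=\lambda_C\prod_{c\subset C,\ c\text{ of level }k-1}\Phi_c.$$

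Then $W_k$ is the product of the $\Phi_C$ of level $k$. By induction, $\Phi_C$ depends only on the patches of $C$ and of its adjacent cells.

Patches of one level overlap only if their cells are equal or adjacent. So a configuration of positive weight is described by one element of each list, where the elements of adjacent cells agree on their overlap. In these variables, the weight factorizes over $3\times3$ blocks of cells. It is therefore Markovian for $5\times5$ neighborhoods.

The patch $C^+$ is a union of boundedly many patches of level $k-1$. By (P1), an element of $\mathcal L_C$ restricts to a list element on each of them. We store it as the tuple of their indices, and never write it out site by site.

We also store the tables of $\lambda_C$, of $\Phi_C$, and of agreement between adjacent lists. Once the factors of level $k$ are known, each table entry is obtained from boundedly many lookups. Each table has $m^{O(1)}$ entries.

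*Step 2: the conditional law in a cell has low rank.* Fix a cell $C$ of level $k$ and an admissible configuration $\pi$ on $E_C$. Let $\xi$ and $y$ denote configurations on $C^+\setminus E_C$ and $O_C\setminus E_C$.

The sets $D_C$ and $O_C$ are $(k-1)$-closed. Apply Proposition 4 at level $k-1$ to $P=D_C\cup O_C$. If $F_c\cap P=\emptyset$, then $z_c\notin O_C$, so $c$ lies in $C$ or in a cell adjacent to $C$. Consequently

$$\Delta\le\sum_{j=1}^{k-1}9(L_k/L_j)^2\varepsilon_j\le9n\varepsilon_k<0.05.$$

Each factor in (2) has $F_c$ meeting $D_C$ or $O_C$. It is thus a function of $x_{D_C}$ or a function of $x_{O_C}$. With $\pi$ fixed, we obtain

$$W_{k-1}(\pi,\xi,y)=e^{\pm\Delta}f_1(\xi)f_2(y)\,W(\pi,\xi,y),\qquad f_1,f_2\ge0.\tag{3}$$

The support of this matrix is a rectangle $\Xi\times Y$. If it is empty, set $\lambda_C(\pi,\cdot)=0$. Otherwise, let $P_{k-1}$ be the law proportional to $W_{k-1}$. Choose $y_0\in Y$ and define, on $\Xi\times Y$,

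$$\rho(\xi)=P_{k-1}(\xi\mid\pi,y_0),\qquad v(\xi,y)=\frac{P_{k-1}(\xi\mid\pi,y)}{\rho(\xi)}.$$

Thus $\sum_\xi\rho(\xi)v(\xi,y)=1$ for every $y\in Y$.

By Proposition 1(b), both (1) and Proposition 2 apply with $Q=E_C$, $r=0.6L_k$ and $R=0.9L_k$. The cross-ratios of (3) are at most $e^{3\kappa+4\Delta}$. It follows that

$$v\le K:=\lceil2e^{3\kappa}\rceil.$$

The matrix $v$ is obtained from (3) by rescaling rows and columns. Hence $v=e^{\pm\Delta}a_1(\xi)a_2(y)g(\xi,y)$ for positive functions $a_1,a_2$, where $g$ is the matrix of Proposition 2 for the *original* field. Since $g\ge e^{-3\kappa}$, we have $a_1a_2\le K^2$.

Let $g'$ approximate $g$ within $\varepsilon_k$ and have rank at most $d=e^{O(\tau)}$. Then $a_1a_2g'$ has rank at most $d$, and

$$|v-a_1a_2g'|\le2K\Delta+K^2\varepsilon_k\le19nK^2\varepsilon_k.\tag{4}$$

The algorithm needs the explicit bound $d$, but not the matrix $g'$.

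*Step 3: computing $\rho$ and $v$.* The set $E_C\cup O_C$ is the union of the patches of a hereditary family $\mathcal A$ of level $k-1$. The cells not in $\mathcal A$ lie in $C$ or in cells adjacent to $C$, so their number is bounded.

Let $\mathcal A'$ be the smallest hereditary family containing the members of $\mathcal A$ that lie in the $5\times5$ block of level-$k$ cells around $C$. It is a subfamily of $\mathcal A$ of bounded size, and its patches cover $E_C$. By Step 1, $P_{k-1}(\cdot\mid\pi,y)$ depends only on the list indices of the cells of $\mathcal A'$. It is computed by enumerating the indices of the cells not in $\mathcal A$.

By Corollary 1, an assignment of indices to $\mathcal A'$ has positive probability exactly when its elements agree and $\lambda_c>0$ for all $c\in\mathcal A'$. When $k=1$, every assignment has positive probability. Enumerating these assignments therefore produces exactly the columns of $v$, up to repetition. There are $m^{O(1)}$ of them, and the computation takes $m^{O(1)}$ operations.

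*Step 4: the new factor.* Apply Proposition 3 to these columns, with

$$\delta=20nK^2\varepsilon_k,\qquad\zeta=\varepsilon_k/4.$$

Set $\lambda_C(\pi,\xi)=\rho'(\xi)/\rho(\xi)$ for $\xi\in\Xi$, and $\lambda_C=0$ in all other cases. Then (P1) holds. So does (P3), because for $y\in Y$

$$\sum_\xi P_{k-1}(\xi\mid\pi,y)\,\lambda_C(\pi,\xi)=\sum_\xi\rho'(\xi)v(\xi,y)\in[1-\zeta,1+\zeta],$$

while for $y\notin Y$ both sides of (P3) vanish.

Since $\ln(N/\varepsilon)\le\tau^2$, the numbers $h$ and $\delta/\zeta$ are $e^{O(\tau)}$. The support of $\rho'$ therefore has size at most $e^{c_1\tau}\ln(2m^{c_2})$, where $c_1$ and $c_2$ depend on neither $m$ nor $k$. Take an integer $m$ of order $e^{c_3\tau}$, with $c_3$ large. This bound is then at most $m$, which gives (P2) and closes the induction.

*Step 5: output and cost.* There are $m^{O(1)}$ admissible configurations $\pi$, so each cell costs $\ell^{O(1)}e^{O(\tau)}$. There are $O(N^2)$ cells in all.

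Level $n$ has a single cell. Summing its table $\Phi_C$ over its list gives $\sum_xW_n(x)$. By (2) with $P=\emptyset$, this equals $e^{\pm\varepsilon/100}Z$. This proves (i).

Resolve all choices by fixed local rules. Chains of predecessors have bounded length, so the data of a level-$k$ cell depend only on data of level $k-1$ within distance $c_4L_k$. A local change of the field can thus affect level $k$ only within distance

$$O(1)+c_4(L_1+\dots+L_k)=O(L_k).$$

We recompute $O(1)$ cells at each of the $n+1$ levels. The result is identical to a construction from scratch for the new field, so no error accumulates. This proves (ii). ■

## 4 Consequences and Applications

### 4.1 Arbitrary Restrictions

**Corollary 2.** *Assume the hypotheses of Theorem 1, and enlarge the constant $c$. After preprocessing in time $N^2T$, the following can be done for any nonempty $A\subset S$.*

*(a) Compute $\Pr\{X_A=x_A\}$ within a factor $e^{\pm\varepsilon}$, deterministically, in time $|A|T$.*

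*(b) Draw a sample whose law is within total variation distance $\varepsilon$ of that of $X_A$, in time $|A|T$.*

*In particular, all one-site marginals and a sample of $X$ are obtained in time $O(N^2T)$.*

**Proof.** Use Theorem 1 with accuracy $\varepsilon'=\varepsilon/(10N^2)$. This changes $\tau$ by a bounded factor. Every pinned version of $X$ has annular interaction at most $\kappa$.

For (a), pin the sites of $A$ one at a time, and divide the final estimate of the partition function by the initial one.

For (b), visit the sites of $A$ in turn. Try each state of the current site and normalize the resulting estimates. This gives its conditional law within a factor $e^{\pm2\varepsilon'}$. Draw a state from it using $O(\ln(N/\varepsilon))$ random bits, at a further total variation cost $\varepsilon'$, and pin that state. The total error is at most $3\varepsilon'|A|\le\varepsilon$.

In both cases, undo the pins afterwards. ■

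The set $A$ may be a decimated lattice or any irregular pattern. The bounds hold even when the minimal graph of $X_A$ is complete.

### 4.2 Ising Fields up to the Critical Point

Let $\Lambda_s=\{-1,1\}$ and $\beta_c=\frac12\ln(1+\sqrt2)$. Consider

$$W(x)=\exp\Big\{\sum_{\{s,t\}}J_{st}x_sx_t+\sum_sh_sx_s\Big\},\qquad0\le J_{st}\le\beta_c,\quad h_s\in\mathbb R.\tag{5}$$

This is the posterior of an Ising prior under any positive pixelwise likelihood. The couplings may also depend on the data.

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that every field (5) has annular interaction at most $\kappa_0$.*

We use standard properties of the random-cluster model [15] and three published results.

- **(F1)** Call a positive function $f$ on $\{-1,1\}^A$ log-supermodular if $f(x\vee x')f(x\wedge x')\ge f(x)f(x')$. This property is preserved by summing out variables [18].
- **(F2)** Consider a ferromagnetic Ising model on a finite graph with arbitrary external fields. The covariance of two spins $x_u,x_v$ is at most their correlation $\langle x_ux_v\rangle_0$ in the same model without fields [8, Corollary 1.3].
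- **(F3)** There is $c_0>0$ with the following property. In any $a\times4a$ rectangle, under any boundary condition, the critical random-cluster measure with cluster weight $2$ has no open path joining the two long sides with probability at least $c_0$ [9].

**Proof.** Fix $z,r,R,Q,\pi$ and put $w=R-r$. Take $I$ and $O$ maximal. We may assume that both are nonempty.

*Reduction to constant configurations.* Write $+$ and $-$ for the constant configurations, and put

$$G(\xi,y)=\ln\frac{W(\pi,\xi,y)\,W(\pi,-,-)}{W(\pi,\xi,-)\,W(\pi,-,y)}.$$

The weight (5) is log-supermodular. By (F1), $G$ is nonnegative and increasing in each argument. The left side of (1) equals

$$G(\xi,y)+G(\xi',y')-G(\xi,y')-G(\xi',y)\le2G(+,+).$$

*Removal of the fields.* Contract $I$ to a vertex $u$ and $O$ to a vertex $v$. Delete $Q$, turning its spins into external fields. In the resulting Ising model, $(x_u,x_v)$ has law proportional to

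$$\exp(J^*x_ux_v+b_ux_u+b_vx_v),\qquad4J^*=G(+,+).$$

Subtract $b_u$ and $b_v$ from the fields at $u$ and $v$. The covariance of the two spins becomes $\tanh J^*$. By (F2), $\tanh J^*\le\langle x_ux_v\rangle_0$.

Zero-field correlations increase when edges are added or couplings are raised. We may therefore pass to the full annulus $\{s\in\mathbb Z^2:r\le|s-z|\le R\}$, with all couplings equal to $\beta_c$ and its two boundary rings contracted to $u$ and $v$. If $\phi$ is the corresponding random-cluster measure, then

$$\tanh J^*\le\phi(u\leftrightarrow v).$$

*The crossing estimate.* We claim that $\phi(u\not\leftrightarrow v)\ge e^{-c_5R/w}$ for an absolute constant $c_5$.

If $w<12$, close all the edges leaving $u$. There are at most $8R$ of them, and each is closed with conditional probability at least $e^{-2\beta_c}$. This gives the claim.

If $w\ge12$, let $a=\lfloor w/6\rfloor$. Cover the ring of radius $r+\lfloor w/2\rfloor$ by $O(R/w)$ squares $B(z_i,a)$ centered on it. The squares $B(z_i,2a)$ lie strictly inside the annulus.

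An open path from $u$ to $v$ visits some $B(z_i,a)$ and leaves $B(z_i,2a)$. It therefore joins the long sides of one of the four $a\times4a$ rectangles between these two squares. By (F3) and the domain Markov property, each such rectangle is uncrossed with probability at least $c_0$. These $O(R/w)$ events are decreasing, so the FKG inequality proves the claim.

Finally, $e^{2J^*}\le2/(1-\tanh J^*)\le2e^{c_5R/w}$. The left side of (1) is thus at most $8J^*\le(4\ln2+4c_5)R/w$. ■

Combining Theorems 1 and 2 with Corollary 2 gives the main application.

**Corollary 3.** *Consider the fields (5) with rational parameters of at most $\ell$ bits, and put $T=\ell^{O(1)}\exp O(\sqrt{\ln(N/\varepsilon)})$, with absolute constants.*

*The partition function and all one-site marginals can be computed within a factor $e^{\pm\varepsilon}$, deterministically, in time $N^2T$. A sample with total variation error $\varepsilon$ can be drawn in time $N^2T$. After a change of one $h_s$, or of one $J_{st}$ within $[0,\beta_c]$, the partition function and any requested one-site marginal are available to the same accuracy in time $T$.*

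The irrational value $J_{st}=\beta_c$ is included. Rounding it down within $\varepsilon/(100N^2)$ changes every weight by a factor $e^{\pm\varepsilon/50}$.

### 4.3 Optimality of the Dependence on the Accuracy

By the sparsification lemma [16], the exponential time hypothesis implies that 3-SAT with $N$ variables and $N$ clauses cannot be decided in deterministic time $e^{o(N)}$.

**Theorem 3.** *Assume the exponential time hypothesis. No deterministic algorithm computes $Z$ within a factor $e^{\pm\varepsilon}$, for all four-state fields of annular interaction at most $8$, in time $(N\ell)^{O(1)}\exp o(\sqrt{\ln(1/\varepsilon)})$.*

**Proof.** We first show that a field $W=\prod_e\psi_e$ with edge weights $\psi_e\in[1,17/16]$ satisfies (1) with $\kappa=8$. We use a swapping argument in the manner of van den Berg [5].

Expand $\psi_e=1+(\psi_e-1)$, and call $e$ open when the second term is chosen. The numerator of (1) becomes a sum over two copies of the states and of the open edges. Let $\mathcal N$ be the event that the union of the two open edge sets does not connect $B(z,r)$ to $\{|s-z|\ge R\}$.

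On $\mathcal N$, exchange the two copies on all clusters of this union that meet $B(z,r)$. This is a weight-preserving injection into the terms of the denominator. Hence the ratio in (1) is at most $1/\Pr(\mathcal N)$, where $\Pr$ normalizes the terms of the numerator.

Given the states, edges belong to the union independently, each with probability at most $1/8$. A given site starts an open self-avoiding path of length $w=R-r$ with probability at most $2^{-w}$. The ring of radius $r$ has at most $8R$ sites, so Harris's inequality gives

$$\Pr(\mathcal N)\ge(1-2^{-w})^{8R}\ge e^{-8R/w}.$$

This proves (1) with $\kappa=8$.

Now take a formula with $N$ variables and $N$ clauses. Site $(i,j)$ carries two bits: a copy of variable $i$, and a flag saying whether clause $j$ is satisfied by one of the variables $0,\dots,i$. Edge constraints $\chi_e\in\{0,1\}$ require that the copies agree, that the flags are initialized and propagated correctly, and that each last flag is $1$.

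Let $E=2N(N-1)$ be the number of edges. The polynomial

$$Z(u)=\sum_x\prod_e(1+u\chi_e(x))$$

has degree at most $E$, and its coefficient of $u^E$ counts the satisfying assignments. With $u_j=j/(16E)$, this coefficient equals

$$\frac{(16E)^E}{E!}\sum_{j=0}^E(-1)^{E-j}\binom Ej Z(u_j).$$

The multipliers and the values $Z(u_j)$ are all at most $e^{O(N^2)}$. Relative accuracy $\varepsilon=e^{-c_6N^2}$, with $c_6$ large, therefore determines the count.

Round the potentials toward zero to $O(N^2)$ bits. This preserves the required accuracy and keeps the edge weights in $[1,17/16]$. The supposed algorithm would then decide the formula in time $e^{o(N)}$. ■

## 5 Conclusion

The loss of locality described by Pérez and Heitz does not prevent efficient multiresolution computation. When the annular interaction is bounded and the accuracy is inverse-polynomial, one pyramid of local fields with $N^{o(1)}$ states per site gives access to every restriction. This covers binary restoration with an Ising prior for arbitrary pixelwise data, up to and including the critical coupling.

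The results have three limits. The constants are far too large for the algorithm to be used as written. For Ising couplings above $\beta_c$, we have only the trivial bound $\kappa=O(N)$. The lower bound of Theorem 3 concerns the whole class of fields with bounded annular interaction, and is not proved for the Ising subclass.

## A Sparse Averages

**Proof of Proposition 3.** The first part is a greedy selection of columns, analyzed as in [7]. The second uses multiplicative weights [2].

*Selecting columns.* Put $\eta=2h\delta$. As long as some column of $v$ is at sup distance greater than $\eta$ from the span of the selected columns, select it. Each distance is computed by linear programming. We claim that fewer than $h$ columns are selected.

Suppose that $v_1,\dots,v_h$ are selected. By duality, there are linear forms $\varphi_i$ of $\ell^1$ norm one with $\varphi_i(v_i)>\eta$ and $\varphi_i(v_j)=0$ for $j<i$. The matrix $(\varphi_i(v_j))$ is triangular, so its determinant exceeds $\eta^h$.

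Its entries are bounded by $K$, and it is entrywise within $\delta$ of a matrix of rank at most $d$. So all its singular values are at most $hK$, and all but $d$ of them are at most $h\delta$. Its determinant is therefore at most

$$(hK)^d(h\delta)^{h-d}=(h\delta)^h(K/\delta)^d\le(2h\delta)^h=\eta^h,$$

a contradiction.

*Averaging vertices.* Let $\Pi$ be the polytope of probability vectors on $\Xi$ that have the same inner products as $\rho$ with the selected columns. It contains $\rho$. It is defined by nonnegativity and at most $h$ equations, so each vertex has at most $h$ nonzero entries.

For $j=(y,\pm)$ and $\sigma\in\Pi$, set

$$e_j(\sigma)=\pm\frac1{2\eta}\sum_\xi(\sigma(\xi)-\rho(\xi))\,v(\xi,y).$$

Every column is within $\eta$ of the selected span, and $\|\sigma-\rho\|_1\le2$. Hence $|e_j|\le1$ on $\Pi$. Also $e_j(\rho)=0$.

Put $\theta=\zeta/(4\eta)$ and $t=\lceil\theta^{-2}\rceil\lceil\log_2(2|Y|)\rceil$. Start with weights $w_j=1$. In round $i=1,\dots,t$, find a vertex $\sigma_i$ minimizing $\sum_jw_je_j$ on $\Pi$, and multiply each $w_j$ by $1+\theta e_j(\sigma_i)$.

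The minimum is at most zero, so $\sum_jw_j$ never exceeds $2|Y|$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we get for every $j$

$$\frac1t\sum_ie_j(\sigma_i)\le\theta+\frac{\ln(2|Y|)}{\theta t}\le2\theta.$$

Thus $\rho'=\frac1t\sum_i\sigma_i$ has error at most $4\eta\theta=\zeta$, and it has at most $ht$ nonzero entries.

The vertices of $\Pi$ have polynomial bit length, and each weight is a product of at most $t$ numbers of polynomial bit length. All the linear programs therefore have polynomial size. ■

## B Finite Precision

We define each value of $\lambda_C$ to be the floating-point number that the algorithm stores. The weights $W_k$ are then exactly defined, and only their evaluation is approximate. Zeros are stored exactly, so the support tests of Step 3 are exact.

An entry of $\Phi_C$ is a product of $O(N^2)$ Gibbs factors and stored values. The entries of $\rho$ and $v$ are formed by boundedly many divisions from sums of $e^{O(\tau)}$ terms, each a product of boundedly many table entries. No subtraction occurs. With $b$-bit mantissas, the relative errors are therefore at most $N^2e^{O(\tau)}2^{-b}$. The same bound holds for the final sum in Step 5.

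Put $\omega=\varepsilon_1/(100K)$. With $b=O(\tau+\ln(N/\varepsilon))$ we obtain:

- a fixed-point matrix $\tilde v$ with entries in $[0,K]$ and $|\tilde v-v|\le\omega$;
- a fixed-point probability vector $\tilde\rho$ with $\|\tilde\rho-\rho\|_1\le\omega$;
- floating-point values $\hat\rho(\xi)=e^{\pm\omega}\rho(\xi)$.

By (4), $\tilde v$ is within $\delta$ of a matrix of rank at most $d$. Apply Proposition 3 to $\tilde v$ and $\tilde\rho$, whose total size is $e^{O(\tau)}$. It gives

$$\Big|\sum_\xi\rho'(\xi)v(\xi,y)-1\Big|\le\zeta+(K+2)\omega.$$

Define $\lambda_C(\pi,\xi)$ as $\rho'(\xi)/\hat\rho(\xi)$, rounded within a factor $e^{\pm\omega}$. Its conditional mean differs from $1$ by at most $\varepsilon_k/2$, so (P3) holds exactly as stated.

It remains to bound the exponents. Let $b_k$ be the largest value of $|\ln\Phi_C|$ or $|\ln\lambda_C|$ over the nonzero table entries of level $k$. Then $b_0=O(2^\ell)$. Moreover $|\ln\rho|=O(b_{k-1}+\tau)$, and the nonzero entries of $\rho'$ have $e^{O(\tau)}$ bits. Hence $b_k\le O(b_{k-1})+e^{O(\tau)}$.

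All exponents thus have $O(\ell+\tau+\ln N)$ bits. Every floating-point operation, including the initial exponentials, costs $(\ell\tau)^{O(1)}$. This completes the proof of Theorem 1.
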